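# OPTIMAL RATES OF STABLE APPROXIMATION FOR RANDOMLY WEIGHTED EMPIRICAL PROCESSES ON VAPNIK-ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n(f)=\sum_{i\le n}\xi_if(X_i)$ be indexed by a countable bounded Vapnik-Červonenkis class. The weights are i.i.d., centered, independent of the design, and attracted to a $p$-stable law, $1<p<2$; in the totally skewed case their light tail is exponentially bounded. We couple $S_n$ in the supremum norm with its stable limit, which need not be Radon. The error is governed by the discrepancy exponent $a$ of the class. For infinite classes of sets and $0<b<1/p$, $b\ne a$, a mean error $O(n^b)$ is attainable uniformly over designs if and only if $a<b$ and the weights satisfy two explicit tail conditions. Under second order tail conditions we also find the optimal exponent in probability for these classes. It is strictly smaller than the exponent in mean when $a<b$. For half-spaces in $\mathbb R^d$ and symmetric Pareto weights, both rates change regime at $p=2d/(d+1)$.

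**Key Words.** Empirical processes; Vapnik-Červonenkis classes; non-Radon stable limits; strong approximation; discrepancy.

## 1. Introduction

Romo (1991) characterized the convergence of empirical processes on Vapnik-Červonenkis classes to Radon stable laws. The Radon requirement excludes even the randomly weighted empirical distribution function of a uniform sample, whose limit is a stable Lévy process. We treat randomly weighted processes by coupling, and we determine how close to their stable limits they can be placed.

Throughout, $\mathcal F$ is a countable Vapnik-Červonenkis class of measurable functions on $(S,\mathcal S)$, bounded by 1. Sets are identified with their indicators. We use the Vapnik-Červonenkis property only through the bound $C\varepsilon^{-v}$ on the $L_2(Q)$ covering numbers, valid for all $Q$ (Romo (1991), Lemma 1.4). We write $\|\cdot\|$ for the supremum norm over $\mathcal F$, $\delta_x(f)=f(x)$, and $L(x)=1+\log^+x$. The positive constants $c,C$ never depend on $n$ or on the design.

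Fix $1<p<2$, $c_+>0$ and $c_-\ge0$. Let $\Lambda$ be the measure with right and left tails $c_\pm t^{-p}$, and let $\theta$ be the stable law with characteristic function
$$\hat\theta=e^\psi,\qquad \psi(s)=\int(e^{isy}-1-isy)\,\Lambda(dy).$$
Put $H=\mathbb R$ if $c_->0$ and $H=[0,\infty)$ otherwise. Let $\omega(y)=(1+|y|)^{-p-1}$ and $\omega(E)=\int_E\omega$. The density of $\theta$ is positive and continuous, is comparable to $\omega$ on $H$, and decays faster than any exponential off $H$. The tails of $\theta$ are $c_\pm t^{-p}+O(t^{-2p})$ (Zolotarev (1986), Chapter 2).

A *weight law* is a law $\mu$ on $\mathbb R$ with mean zero. If $c_-=0$ we also require $\mu(-\infty,-t)=O(e^{-t/A})$ for some $A>0$. We set $\omega_*=\omega$ on $H$ and $\omega_*(y)=e^{-|y|/A}$ off $H$.

A *design* $X_1,\dots,X_n$ is either *random*, that is, i.i.d. with some law $Q$, or *fixed*, in which case $Q$ denotes its empirical measure. For i.i.d. weights $\xi_i$ with law $\mu$, independent of the design, let
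$$S_n=S_n^\mu=\sum_{i=1}^n\xi_i\delta_{X_i}.$$
For a random design, $n^{-1/p}S_n$ is Romo's process $\nu_n^{(p)}$ for the class $\{(y,x)\mapsto yf(x)\}$. Let $Z_n$ be the linear stable process with
$$Ee^{iZ_n(g)}=\exp\Big(n\int\psi(g)\,dQ\Big).$$
The law of $n^{-1/p}Z_n$ depends on the design only through $Q$. For a fixed design, $Z_n$ has the law of $S_n^\theta$.

We measure the error in mean and in probability by
$$W(Y,Y')=\inf E\|Y-Y'\|,\qquad w_\varepsilon(Y,Y')=\inf\inf\{t:\Pr(\|Y-Y'\|>t)\le\varepsilon\},$$
where the first infimum in each case is over couplings of the laws on $\mathbb R^{\mathcal F}$. The set of couplings is weakly compact, so $W$ is the supremum of its values on finite subclasses. Our constants will be uniform over subclasses. To bound $W$ from above we may therefore take $\mathcal F$ finite. By Kantorovich duality and mollification, it then suffices to bound $|E\Phi(Y)-E\Phi(Y')|$ for *test functions* $\Phi$: smooth functions that are 1-Lipschitz for $\|\cdot\|$ and have bounded derivatives of all positive orders.

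For laws $\mu,\pi$ with finite means let $K_{\mu,\pi}(y)=\mu(y,\infty)-\pi(y,\infty)$. Then $\int g\,d(\mu-\pi)=\int g'K_{\mu,\pi}\,dy$ for Lipschitz $g$. Given $0\le b<1/p$, put
$$q=1+p-pb\in(p,p+1].$$
We consider the following conditions on $K=K_{\mu,\theta}$.

(i) $\int_E|K|\le C\,\omega(E)^{1-b}$ for all Borel sets $E$.

(ii) $\int_{-t}^tyK(y)\,dy=O(t^{2-q})$ as $t\to\infty$.

(iii) $K=K_\circ+O(\omega)$, where $K_\circ$ is $C^1$, vanishes at infinity, and $K_\circ'(y)=O(|y|^{-q-1})$.

(iv) $\hat\mu(s)-\hat\theta(s)\sim\Gamma s^q$ as $s\downarrow0$, for some complex $\Gamma\neq0$.

Condition (i) says that $K/\omega$ is in weak $L_{1/b}(\omega)$. It holds if $K(y)=O(|y|^{-q})$, and so it follows from (iii). Conditions (i)–(iii) become weaker as $b$ grows.

As an example, suppose that $\mu$ has tails $c_\pm t^{-p}+O(t^{-p-1})$. Then $K=O(\omega)$ and
$$\hat\mu(s)=1+\psi(s)-s^2\int yK\,dy+o(s^2).\tag{1.1}$$
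If $\int yK\ne0$, as for the symmetric Pareto law, then (i)–(iv) hold with $q=2$ and $b=1-1/p$. If $\int yK=0$, then (i)–(iii) hold with $b=0$.

Next we define the parameter of the class. Let $\gamma(m)$ be the least $\gamma\ge1$ such that, for all $x_1,\dots,x_m\in S$, there are vectors $v_i,z_f\in\mathbb R^m$ with
$$f(x_i)=\langle z_f,v_i\rangle,\qquad|z_f|\le1,\qquad|v_i|\le\gamma .\tag{1.2}$$
Clearly $\gamma(m)\le\sqrt m$. The *discrepancy exponent* of $\mathcal F$ is
$$a(\mathcal F)=\limsup_{m\to\infty}\frac{\log\gamma(m)}{\log m}.$$
For Vapnik-Červonenkis classes of sets, $\gamma(m)$ agrees within a factor $CL(m)$ with the largest combinatorial discrepancy on at most $m$ points (Matoušek, Nikolov and Talwar (2020)). Our upper bounds assume
$$\gamma(m)\le Cm^aL(m)^h,\qquad 0\le a\le\tfrac12,\quad h\ge0.\tag{1.3}$$
For boxes in $\mathbb R^d$ this holds with $a=0$ and $h=d$, by the same paper. For half-spaces in $\mathbb R^d$, $d\geq2$, it holds with $a=\frac12-\frac1{2d}$ and $h=1$, by the discrepancy bound of Matoušek (1995).

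The first lemma supplies designs for the lower bounds. Its use of restricted invertibility follows Nikolov and Talwar (2015).

**LEMMA 1.1.** (a) If $\mathcal F$ is an infinite class of sets, then for each $k$ there are points $x_1,\dots,x_k$ with $\|\sum_jz_j\delta_{x_j}\|\ge\frac13\max_j|z_j|$ for all $z\in\mathbb R^k$.

(b) Suppose that $\mathcal F$ is an infinite class of sets or that $a(\mathcal F)>0$, and let $\eta>0$. For arbitrarily large $k$ there are points such that, with $\lambda=k^{a(\mathcal F)-\eta}$,
$$\Big\|\sum_{j=1}^kz_j\delta_{x_j}\Big\|\ge\frac\lambda k\sum_{j=1}^k|z_j|,\qquad z\in\mathbb R^k.\tag{1.4}$$

PROOF. (a) We may take $k\ge2$. By Balogh and Bollobás (2005), the trace of $\mathcal F$ on some $k$ points contains all singletons, or a maximal chain, or all complements of singletons. The first two cases are immediate. In the third, the numbers $\sum_iz_i-z_j$ add up to $(k-1)\sum_iz_i$. Hence $|\sum_i z_i|$ is at most twice the norm, and $|z_j|$ is at most three times the norm.

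(b) By (a) we may assume $a(\mathcal F)>\eta$. Take $m$ large with $\gamma(m)\ge m^{a(\mathcal F)-\eta/2}$. By compactness there is a finite matrix $B=(f(x_i))$ with $m$ columns whose best constant in (1.2) exceeds $\gamma(m)/2$. That constant is the maximum of the trace norm of $P^{1/2}BP'^{1/2}$ over nonnegative diagonal $P,P'$ of trace one (Lee, Shraibman and Špalek (2008), Theorem 9).

Approximating $P'$ by a rational matrix and repeating columns, we may suppose that $B$ has $M$ columns and rank at most $m$, and that the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $M^{-1/2}P^{1/2}B$ have sum at least $\gamma(m)/4$. Then $r\sigma_r\ge\gamma(m)/(4L(m))$ for some $r\le m$.

Let $u_1,\dots,u_M\in\mathbb R^r$ be the rows of the matrix of the first $r$ right singular vectors, so that $\sum u_iu_i^T$ is the identity. By Spielman and Srivastava (2012), any such family contains $k=\max(1,\lfloor r/4\rfloor)$ vectors for which $|\sum z_iu_i|^2\ge r|z|^2/(4M)$. For $z$ supported on those indices,
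$$\|Bz\|_\infty\ge|P^{1/2}Bz|\ge\sqrt M\sigma_r\Big|\sum z_iu_i\Big|\ge c\,r\sigma_r\,k^{-1}\sum|z_i|.$$
For large $m$ this gives (1.4) with $m^{a(\mathcal F)-\eta}\ge k^{a(\mathcal F)-\eta}$ in place of $\lambda$. Since (1.4) forces $\lambda\le k$, we have $k\to\infty$. ∎

The next lemma is the main estimate. It bounds a sum of $m$ terms by about $\gamma(m)$, where a direct argument gives $\sqrt m$. Let $\varrho$ be the density proportional to $e^{-y-1/y}$ on $(0,\infty)$, and let $\varrho_u(y)=u^{-1}\varrho(y/u)$.

**LEMMA 1.2.** Let $u>0$, let $\alpha$ be a probability density, and let $\kappa\in W^{2,1}(\mathbb R)$ satisfy
$$|\kappa''|+u^{-1}|\kappa'|+u^{-2}|\kappa|\le\alpha.$$
Split $\{1,\dots,m\}$ into sets $I$ and $J$ by fair coin tosses. Given the split, let $y_1,\dots,y_m$ be independent, with density $\alpha$ on $I$ and $\varrho_u$ on $J$. If $\Phi$ is a test function and $\phi(y)=\Phi(\sum y_i\delta_{x_i})$, then
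$$\Big|E\sum_{i\in I}\partial_i\phi(y)\,\frac{\kappa''(y_i)}{\alpha(y_i)}\Big|\le C\gamma(m)L(m)^7 .$$

PROOF. By scaling we may take $u=1$. Use (1.2) with $\gamma=\gamma(m)$, and put
$$G_I=\sum_{i\in I}v_iv_i^T,\qquad G=\sum_{j\in J}v_jv_j^T,\qquad\tau=\max\{\gamma^2,\lambda_{\max}(G_I-3G)\}.$$
For independent symmetric random matrices $M_i$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum M_i\Big)\ge x\Big\}\le e^{-x}\operatorname{tr}\exp\Big(\sum\log Ee^{M_i}\Big)$$
(Tropp (2012), Theorem 3.6). The summands of $(G_I-3G)/(2\gamma^2)$ satisfy $Ee^{M_i}\le\mathrm{Id}$, because $e^{t/2}+e^{-3t/2}\le2$ on $[0,1]$. The bound is thus $me^{-x}$, and $E\tau\le C\gamma^2L(m)$. From now on we condition on the split.

*Step 1: approximating the directions in $I$ by directions in $J$.* Let $\bar r=\lceil\log_2m\rceil$ and $R_r=(G+2^r\tau)^{-1}$ for $0\le r\le\bar r$. For $i\in I$, let $w_i^r\in\mathbb R^m$ have coordinates $w^r_{ij}=\langle R_rv_i,v_j\rangle$ on $J$ and $0$ on $I$. Since $R_rGR_r\le R_r$ and $G_I\le3G+\tau$,
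$$|w_i^r|^2\le2^{-r},\qquad\|(w^r_{ij})\|^2_{\rm op}\le\|R_r^{1/2}G_IR_r^{1/2}\|_{\rm op}\|R_r^{1/2}GR_r^{1/2}\|_{\rm op}\le3.\tag{1.5}$$
Set $w_i^{-1}=e_i$ and $w_i^{\bar r+1}=0$. For $f\in\mathcal F$ let $c_i^r=\sum_j(w_{ij}^{r-1}-w_{ij}^r)f(x_j)$. We claim that
$$\sum_{i\in I}(c_i^r)^2\le3\cdot2^r\tau,\qquad0\le r\le\bar r+1.\tag{1.6}$$
Indeed, $c_i^r=\langle F_r(G)z_f,v_i\rangle$, where $F_0(G)=\tau R_0$, $F_r(G)=G(R_{r-1}-R_r)$ for $1\le r\le\bar r$, and $F_{\bar r+1}(G)=GR_{\bar r}$. For $r\le\bar r$ we have $0\le F_r(g)\le2^r\tau/(g+2^r\tau)$, so the sum is at most $\sup_{g\geq0}(3g+\tau)F_r(g)^2\le3\cdot2^r\tau$. For $r=\bar r+1$ it is at most $m\gamma^2$. This proves (1.6).

*Step 2: integration by parts.* Let $\rho$ be the joint density of $y$, and let $\rho_i$ be obtained from it by replacing the factor $\alpha(y_i)$ by $\kappa(y_i)$. For fixed $i$, let $D_r$ be differentiation along $w_i^r$. Then
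$$\partial_i^3=\sum_{r=0}^{\bar r+1}(D_{r-1}-D_r)(D_{r-1}^2+D_{r-1}D_r+D_r^2).$$
The $i$-th term in the lemma is $\int\partial_i\phi\,\partial_i^2\rho_i=\int\partial_i^3\phi\,\rho_i$. We move the quadratic factors back onto $\rho_i$ and sum over $i$. The result is $E\langle\nabla\phi,V\rangle$, where
$$V=\sum_r\sum_{i\in I}U_i^r\,(w_i^{r-1}-w_i^r),\qquad U_i^r=\rho^{-1}(D_{r-1}^2+D_{r-1}D_r+D_r^2)\rho_i .$$
Since $\Phi$ is 1-Lipschitz,
$$|\langle\nabla\phi,V\rangle|\le\Big\|\sum_jV_j\delta_{x_j}\Big\|=\sup_f\Big|\sum_r\sum_{i\in I}c_i^rU_i^r\Big|.\tag{1.7}$$

*Step 3: moments for a fixed $f$.* Put $k_t=\kappa^{(t)}/\alpha$ for $t=0,1,2$. These functions are bounded by 1, and $k_1(y_i)$, $k_2(y_i)$ are centered. For $j\in J$ put $\eta_j=(\varrho'/\varrho)(y_j)$ and $\eta_j'=(\varrho''/\varrho)(y_j)$. These are centered polynomials in $1/y_j$ of degrees 2 and 4. Hence $\|\eta_j\|_s\le Cs^2$ and $\|\eta'_j\|_s\le Cs^4$ for $s\ge2$.

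Each nonzero one of the three terms of $U_i^r$ has one of the forms
$$k_2(y_i),\qquad k_1(y_i)\sum_jw_{ij}\eta_j,\qquad k_0(y_i)\Big(\sum_{j\ne j'}w_{ij}w'_{ij'}\eta_j\eta_{j'}+\sum_jw_{ij}w'_{ij}\eta'_j\Big).$$
Here $w,w'$ are matrices from (1.5) with index $r-1$ or $r$. The first two forms occur only for $r=0$.

Martingale differences satisfy $\|\sum d_i\|_s^2\le(s-1)\sum\|d_i\|_s^2$ (Rio (2009)). Suppose that $B$ runs over sets of $t$ indices, and that $Y_B$ depends only on $(y_i)_{i\in B}$ and is centered in each variable. Grouping by $\max B$ and using induction on $t$, we get
$$\Big\|\sum_BY_B\Big\|_s^2\le s^t\sum_B\|Y_B\|_s^2 .$$

Multiply each of the three forms by $c_i^r$, sum over $i$, and write $k_0=(k_0-Ek_0)+Ek_0$. We obtain boundedly many sums of this kind, with $t\le3$. In each of them the squared coefficients add up to at most $C\tau$. For the sums not containing $Ek_0$, this follows from $\sum_i(c_i^0)^2\le3\tau$, $\sum_i(c_i^r)^2|w_i|^2\le6\tau$ and $|w'_i|\le1$. For those containing $Ek_0$, the coefficients come from the matrix $w^T\operatorname{diag}(c^r)w'$. Its squared Hilbert-Schmidt norm is at most
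$$\|w\|_{\rm op}^2\sum_i(c_i^r)^2|w_i'|^2\le18\tau .$$
Summing over $r$, we conclude that
$$\Big\|\sum_jV_jf(x_j)\Big\|_s\le CL(m)s^{11/2}\sqrt\tau .$$

*Step 4: the supremum.* The vectors $(f(x_j))_{j\le m}$ have a Euclidean $1/m$-net with at most $Cm^C$ elements. Taking $s=2L(m)$ bounds the expected maximum over the net by $CL(m)^{13/2}\sqrt\tau$. Since $E|U_i^r|\le C$, we have $E|V|\le CmL(m)$, so passing from the net to $\mathcal F$ costs at most $CL(m)$. Now use (1.7) and average over the split. ∎

We apply this estimate at each dyadic size of the weights. Fix smooth functions $\varphi_0,\varphi_1$ supported in $(1,2)$ with $\int y^i\varphi_j\,dy=\delta_{ij}$ for $i,j\in\{0,1\}$. The function
$$\Pi_ug=g-u^{-1}\varphi_0(\cdot/u)\int g-u^{-2}\varphi_1(\cdot/u)\int yg$$
has vanishing moments of orders 0 and 1. Let $D(x)=x$ for $x\le1$ and $D(x)=x^aL(x)^{h+8}$ for $x>1$.

**PROPOSITION 1.3.** Assume (1.3). Let $\mu,\pi$ have mean zero, with $\pi\ge c\,\omega_*\,dy$, and let $K=K_{\mu,\pi}$. Let $\emptyset=E_{-1}\subset E_0\subset E_1\subset\cdots$ satisfy $H^c\subset E_l\subset H^c\cup[-2^l,2^l]$ for $l\ge0$. Suppose that $\Delta_l2^{-lp}\to0$ and
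$$|K|\le\Delta_l\,\omega_*\text{ on }E_l\setminus E_{l-1},\qquad\int_{E_l^c}|K|\le\Delta_l2^{-lp},\qquad\Big|\int_{E_l}yK\Big|\le\Delta_l2^{l(1-p)}.\tag{1.8}$$
Then, for every design,
$$W(S_n^\mu,S_n^\pi)\le C\sum_{l\ge0}\Delta_lD(n2^{-lp}).$$

PROOF. A bound for test functions can be integrated over the design, so we take the design fixed. Put $K^{[l]}=\Pi_{2^l}(K1_{E_l})$ and $K_l=K^{[l]}-K^{[l-1]}$. Since $\int K=0$, (1.8) gives $K=\sum_{l\ge0}K_l$ in $L_1$.

Fix $l$, and write $u=2^l$ and $\Delta=\Delta_{l-1}+\Delta_l$, with $\Delta_{-1}=0$. Then $|K_l|\le C\Delta\omega_*$ and $\int|K_l|\le C\Delta u^{-p}$. Let $\kappa$ be the second primitive of $K_l$ from $-\infty$, and put $g=|\kappa''|+|\kappa'|/u+|\kappa|/u^2$. We have
$$g\le C_0\Delta\,\omega_*,\qquad\int g\le C_0\Delta u^{-p}.$$
For $l\ge1$ this holds because the vanishing moments confine $\kappa$ to $H\cap[-2u,2u]$, where $\omega\ge cu^{-p-1}$. For $l=0$, $\kappa$ vanishes on $H\setminus[-2,2]$, and integration preserves the exponential bound off $H$.

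Add a multiple of $\varrho_u$ to $u^pg/(C_0\Delta)$ to obtain a probability density $\alpha$. Since $u^{-p}\varrho_u\le C\omega_*$, we have $\pi\ge c_1u^{-p}(\alpha+\varrho_u)\,dy$ for a constant $0<c_1\le\frac12$.

Let $\mu_t=t\pi+(1-t)\mu$, and let $\phi(y)=\Phi(\sum y_i\delta_{X_i})$ for a test function $\Phi$. Then
$$\frac d{dt}\int\phi\,d\mu_t^{\otimes n}=-\sum_l\sum_{i=1}^n\int\partial_i\phi(y)\,K_l(y_i)\,dy_i\prod_{j\ne i}\mu_t(dy_j).$$
To estimate the $l$-th term, put $\eta=c_1tu^{-p}$ and generate the sample from $\mu_t$ as follows. With probability $\eta$ an index belongs to $I$ and its value has density $\alpha$. With probability $\eta$ it belongs to $J$ and its value has density $\varrho_u$. Otherwise its value comes from the remaining part of $\mu_t$.

Up to sign, the $l$-th term equals $\eta^{-1}E\sum_{i\in I}\partial_i\phi\,(\kappa''/\alpha)(y_i)$. Condition on $I\cup J$ and on the values outside it. Lemma 1.2 bounds the term by
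$$C\Delta t^{-1}E\big[\gamma(N)L(N)^7;N\ge1\big],\qquad N=|I\cup J|,\quad EN\le tnu^{-p}.$$
We have $\gamma(m)L(m)^7\le Cm$, and also $\gamma(m)L(m)^7\le Cx^aL(x)^{h+7}(1+m/x)$ for $x\ge1$. So the expectation is at most $C(D/L)(tnu^{-p})$. Finally, $\int_0^1(D/L)(tx)\,dt/t\le CD(x)$, and $D$ is increasing. Summing over $l$ finishes the proof. ∎

We will compare all laws with the *reference law*
$$\pi=\tfrac12\delta_0+\tfrac12\,\theta*\theta+\epsilon\, e(y)\,dy .$$
Here $e$ differs from $e^{-|y|/A}$ by a bounded function of compact support, and has vanishing moments of orders 0, 1 and 2. (Take $A=1$ if $c_->0$.) For small $\epsilon>0$, $\pi$ is a weight law whose density $\varpi$ off the origin is comparable to $\omega_*$. Its tails are $c_\pm t^{-p}+O(t^{-2p})$, and $\hat\pi=1+\psi+o(s^2)$. By (1.1), it satisfies (i)–(iii) with $b=0$. For this law, randomizing the sample size has bounded cost.

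**LEMMA 1.4.** For a random design and an independent binomial$(2n,\frac12)$ variable $N$, we have $W(S_n^\pi,S_N^\pi)\le C$.

PROOF. Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Let $\chi_u=\chi(\cdot/u)$ on $H$ and $\chi_u=1$ off $H$. With $K=K_{\pi,\delta_0}$ put
$$K^{[l]}=K\chi_{2^l}-2^{-l}\varphi_0(2^{-l}\cdot)\int K\chi_{2^l},\qquad K^{[-1]}=0,\qquad K_l=K^{[l]}-K^{[l-1]}.$$
Let $\sigma_l$ be the measure $-K_l'$. For $l\ge1$, $K_l$ lives on $H\cap\{2^{l-1}\le|y|\le2^{l+1}\}$, with $|K_l|\le C2^{-lp}$ and $|K_l'|\le C2^{-l(p+1)}$. Hence $\pi-\delta_0=\sum_l\sigma_l$, with absolute convergence against $1+|y|$.

Put $h_l=d\sigma_l/d\pi$, and $v_l=K_l/\varpi$ with $v_l(0)=0$. Both functions are centered under $\pi$, and they are bounded for $l=0$. Moreover,
$$\int v_l^2\,d\pi\le C2^{l(2-p)},\qquad\int h_l^2\,d\pi\le C2^{-lp}.$$

For a test function $\Phi$ let $g(k)=E\Phi(S_k^\pi)$. The second difference $g(k+2)-2g(k+1)+g(k)$ is the sum over $l,l'$ of the symmetric expressions
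$$\iint E\Phi(S_k^\pi+y\delta_{X_{k+1}}+y'\delta_{X_{k+2}})\,\sigma_l(dy)\sigma_{l'}(dy')=E\big[\Phi'(S^\pi_{k+2})(\delta_{X_i})\,v_l(\xi_i)h_{l'}(\xi_j)\big].$$
Here $i\ne j$ are arbitrary indices up to $k+2$. Average $i$ over the first half of the indices and $j$ over the second half. The two halves are independent. Symmetrization and the entropy bound give
$$E\Big\|\sum_{i\le m}v_l(\xi_i)\delta_{X_i}\Big\|\le C\sqrt m\,\|v_l\|_{L_2(\pi)}.$$
The expression is therefore at most $C(k+1)^{-1}2^{l-lp/2-l'p/2}$ in absolute value. We use this for $l\le l'$. Since $p>1$, the second difference is at most $C/(k+1)$ in absolute value.

Thus $CF\pm g$ are convex sequences, where $F(k)=(k+1)\log(k+1)$. By Jensen's inequality,
$$|Eg(N)-g(n)|\le C\big(EF(N)-F(n)\big)\le C\operatorname{Var}(N)/(n+1)\le C.\qquad∎$$

In the Gaussian case, Massart (1989) and Rio (1993) extended the construction of Komlós, Major and Tusnády (1975) to classes of sets. Beck (1985) obtained lower bounds by discrepancy methods. Chatterjee (2012) obtained strong embeddings through integration by parts. The splitting of $\partial_i^3$ in Lemma 1.2 is modelled on the paraproducts of Bony (1981).

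For stable limits, Bass and Pyke (1987) proved weak convergence of set-indexed partial sums in a Skorokhod-type space. Stout (1979) approximated random walks with errors $o(n^{1/r})$, $r<2$; see also Berkes and Dehling (1989). For a single sum, Xu (2019) obtained the mean error $n^{1-1/p}$ for Pareto-type laws. Coutin, Decreusefond and Huang (2024) derived rates for random walks in fractional Sobolev norms. González Cázares, Kramer-Bang and Mijatović (2024) found optimal couplings of finite-dimensional Lévy processes in small time. Their lower bounds, like ours, use characteristic functions.

A coupling by independent identically distributed pairs of weights cannot beat the order $\sqrt n$ when $\mu\ne\theta$. We know of no earlier optimal rate for stable approximation on general Vapnik-Červonenkis classes. The next section gives necessary and sufficient conditions for a rate in mean, and then the optimal exponent in probability.

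## 2. Main results

Throughout this section $\mu$ is a weight law. We begin with three obstructions to a given rate. They come from the class, from the individual weights, and from the sum of the weights.

**THEOREM 2.1.** Let $\mathcal F$ be an infinite class of sets and let $0<b<1/p$. If $W(S_n,Z_n)\le Cn^b$ for all $n$ and all designs, then $a(\mathcal F)\le b$, and (i) and (ii) hold.

PROOF. *The class.* Take $n=k\geq2$, and let the design be random and uniform on the points in (1.4). Write $S_n=\sum U_j\delta_{x_j}$ and $Z_n=\sum U_j'\delta_{x_j}$. By (1.4), the processes determine these coefficients. We have $\Pr\{U_j=0\}\ge\frac14$, while $U_j'$ has law $\theta$, whose density is bounded. So $E|U_j-U'_j|\ge c$ under every coupling, and $W(S_n,Z_n)\ge cn^{a(\mathcal F)-\eta}$ for infinitely many $n$. Hence $a(\mathcal F)\le b$.

*Condition (i).* By Lemma 1.1(a), samples $(\xi_i)$ from $\mu$ and $(\xi'_i)$ from $\theta$ can be coupled so that $E\max_{i\le n}|\xi_i-\xi_i'|\le Cn^b$. In particular $E\max_{i\le n}|\xi_i|\le Cn^{1/p}$, which implies $\mu\{|y|>t\}\le C(1+t)^{-p}$.

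Let $g\ge0$ be 1-Lipschitz. Comparing the distribution functions of $\max g(\xi_i)$ and $\max g(\xi_i')$, we get
$$\int_0^\infty\big|(1-\mu\{g>t\})^n-(1-\theta\{g>t\})^n\big|\,dt\le Cn^b .$$
If $\theta\{g>0\}\le w\le\frac12$, take $n=\lfloor1/w\rfloor$. The integrand is then at least $\frac n4(\theta\{g>t\}-\mu\{g>t\})_+$. Therefore
$$\theta\{g>0\}\le w\quad\Longrightarrow\quad-\int g'K=\int g\,d(\theta-\mu)\le Cw^{1-b}.\tag{2.1}$$
This also holds for $w>\frac12$, since $K$ is integrable. The same implication holds with $\mu$ and $\theta$ interchanged and $K$ replaced by $-K$.

We now iterate, in the spirit of Garsia and Rodemich (1974). Let $M(w)=\sup\{|\int_EK|:\omega(E)\le w\}$. Fix $N\ge2$, let $\omega(E)\le w<1/(2N)$, and define $R$ by $(1+R)^{-p}=2Nw$.

Apply both versions of (2.1) to $g(y)=|E\cap(R,y]|$, and to its analogue on the left. This shows that the part of $E$ outside $[-R,R]$ contributes at most $C(Nw)^{1-b}$. So assume $E\subset[-R,R]$, and put
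$$g(y)=\sup_{z\ge y}\big\{|E\cap[y,z]|-(z-y)/N\big\},\qquad O=\{g>0\}.$$
As in the rising sun lemma, $g$ has compact support, $E\subset O$ up to a null set, and $g'=N^{-1}1_O-1_E$ almost everywhere. Hence each component $J$ of $O$ satisfies $|J|=N|E\cap J|$.

Let $t=\sup_J|y|$. If $|J|>(1+t)/2$, then
$$\omega(E)>\frac{1+t}{2N}\,(1+\min(t,R))^{-p-1}\ge w,$$
which is impossible. So $\omega$ varies by a factor of at most 8 on $J$, and $\omega(O)\le8Nw$. By (2.1),
$$\int_EK=N^{-1}\int_OK-\int g'K\le N^{-1}M(8Nw)+C(Nw)^{1-b}.$$
The mirror image of this construction bounds $-\int_EK$ in the same way. Thus $M^*(w)=w^{b-1}M(w)$ satisfies
$$M^*(w)\le CN+8N^{-b}M^*(8Nw),\qquad w<1/(2N).$$
Choose $N$ with $8N^{-b}\le\frac12$. Since $M^*$ is bounded on $[1/(2N),\infty)$, it is bounded everywhere. This proves (i).

*Condition (ii).* A fixed design concentrated at one point gives $|\hat\mu(s)^n-\hat\theta(s)^n|\le C|s|n^b$. On $|s|\le n^{-1/p}$ we have $|\hat\theta(s)^n|\ge c$, while the right side tends to zero uniformly. Taking continuous logarithms, we get $|\hat\mu(s)-\hat\theta(s)|\le C|s|n^{b-1}$ on this interval for large $n$.

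Since $\hat\mu-\hat\theta=is\hat K$, the choice $n=\lfloor|s|^{-p}\rfloor$ gives $|\hat K(s)|\le C|s|^{q-1}$ for small $s$, and hence for all $s$. Fourier inversion of $y\chi(y)$ now yields $\int y\chi(y/t)K(y)\,dy=O(t^{2-q})$. By (i), replacing $\chi$ by $1_{[-1,1]}$ changes this integral by $O(t^{2-q})$. ∎

Apart from the boundary case, there are no other obstructions. The upper bounds hold for classes of functions.

**THEOREM 2.2.** Assume (1.3), and assume (i) and (ii) for some $0\le b<1/p$. Then, for every fixed or random design,
$$W(S_n,Z_n)\le\begin{cases}Cn^b&\text{if }a<b,\\ Cn^aL(n)^{h+9}&\text{if }a\ge b.\end{cases}\tag{2.2}$$

PROOF. Let $\pi$ be the reference law. The function $K=K_{\mu,\pi}=K_{\mu,\theta}-K_{\pi,\theta}$ satisfies (i), with some constant $C_1$, and (ii). It is $O(\omega_*)$ off $H$. Put
$$E_l=H^c\cup\{y:|y|\le2^l,\ |K(y)|\le C_12^{lpb}\omega(y)\}.$$
By (i), the set where the last inequality fails has $\omega$-measure at most $2^{-lp}$. So $\omega(E_l^c)\le C2^{-lp}$, and (i) and (ii) give (1.8) with $\Delta_l=C2^{lpb}$. Writing $x_l=n2^{-lp}$, Proposition 1.3 yields
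$$W(S_n^\mu,S_n^\pi)\le Cn^b\sum_{l\ge0}x_l^{-b}D(x_l).$$
The terms with $x_l\le1$ have a bounded sum. The same is true of the others if $a<b$. If $a\ge b$, there are at most $CL(n)$ of them, each at most $n^{a-b}L(n)^{h+8}$.

Applying this to $\theta$ as well, we see that $W(S_n^\mu,S_n^\theta)$ obeys the bound in (2.2) for every design. This settles fixed designs.

For random designs it remains to compare $S_n^\pi$ with $Z_n$. Let $\pi_1$ be the law of $2^{1/p}B\xi$, where $\xi$ has law $\pi$ and $B$ is an independent fair $\{0,1\}$-valued variable. This is a weight law with tails $c_\pm t^{-p}+O(t^{-2p})$ and $\hat\pi_1=1+\psi+o(s^2)$. So the comparison just proved applies to both $\pi$ and $\pi_1$, with $b=0$.

The process $S_N^\pi$ of Lemma 1.4 has the law of $2^{-1/p}S_{2n}^{\pi_1}$. Hence
$$W(S_n^\pi,2^{-1/p}S_{2n}^\pi)\le Cn^aL(n)^{h+9}.$$
Iterating, and using $a\le\frac12<1/p$, we get
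$$W(S_n^\pi,2^{-k/p}S^\pi_{2^kn})\le C\sum_{j\ge0}2^{-j/p}(2^jn)^aL(2^jn)^{h+9}\le Cn^aL(n)^{h+9}.$$
For finite $\mathcal F$, characteristic functions show that $2^{-k/p}S_{2^kn}^\pi$ converges in law to $Z_n$ as $k\to\infty$. Since $W$ is lower semicontinuous, the theorem follows. ∎

The two theorems combine into a characterization.

**COROLLARY 2.3.** Let $\mathcal F$ be a countably infinite Vapnik-Červonenkis class of sets, and let $0<b<1/p$ with $b\ne a(\mathcal F)$. Then $W(S_n,Z_n)=O(n^b)$ uniformly over designs if and only if $a(\mathcal F)<b$ and (i) and (ii) hold.

When the tails are smooth and $a<b$, the mean error is caused by events of small probability, and the typical error can be made smaller. Put
$$\beta(a)=a+\frac p{2q-p}\,(b-a)_+ .$$
If $a<b$, then $a<\beta(a)<b$.

**THEOREM 2.4.** Let $0\le b<1/p$ and $0<\varepsilon<1$.

(a) Assume (1.3), (ii) and (iii). Then, for every design,
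$$w_\varepsilon(S_n,Z_n)\le C_\varepsilon\, n^{\beta(a)}L(n)^{h+9}.$$

(b) Assume (ii)–(iv), and suppose that $\mathcal F$ is an infinite class of sets or that $a(\mathcal F)>0$. Then, with suprema over all designs,
$$\limsup_{n\to\infty}\frac{\log\sup W(S_n,Z_n)}{\log n}=\max\{a(\mathcal F),b\},\qquad\limsup_{n\to\infty}\frac{\log\sup w_\varepsilon(S_n,Z_n)}{\log n}=\beta(a(\mathcal F)).$$

PROOF. (a) Let $K=K_{\mu,\pi}$, which satisfies (ii) and (iii). For a large power of two $u$, put
$$K^\sharp=K-(1-\chi_u)K_\circ,\qquad\tilde K=\Pi_uK^\sharp,\qquad R=K-\tilde K .$$
We have $\int K^\sharp=O(u^{1-q})$ and $\int yK^\sharp=O(u^{2-q})$. So $R$ is a $C^1$ function that vanishes at infinity and on $H^c\cup[-u,u]$, with $\int R=0$ and $|R'(y)|\le C|y|^{-q-1}$.

Since $q>p$, for large $u$ the measure $\pi'=\pi-R'\,dy$ is a law with mean zero and $\pi'\ge\pi/2$. Also $K_{\mu,\pi'}=\tilde K$, and
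$$\int(d\pi'/d\pi-1)^2\,d\pi\le Cu^{p-2q}.$$
The squared total variation distance between $\pi'^{\otimes n}$ and $\pi^{\otimes n}$ is thus at most $(1+Cu^{p-2q})^n-1$. We can therefore choose $u\le C_\varepsilon n^{1/(2q-p)}$ so that $S_n^{\pi'}=S_n^\pi$ with probability at least $1-\varepsilon/2$ under some coupling.

On $H$ we have $|\tilde K|\le C(1+|y|)^{-q}$. Further, $\tilde K=K$ on $H^c\cup[-u,u]$, $|\tilde K|\le C\omega$ outside $[-2u,2u]$, and $\int y\tilde K=0$. So (1.8) holds for $\tilde K$ with $E_l=H^c\cup[-2^l,2^l]$, taking $\Delta_l=C2^{lpb}$ for $2^l\le2u$ and $\Delta_l=C$ for larger $l$. Proposition 1.3 gives
$$W(S_n^\mu,S_n^{\pi'})\le Cn^a\big(1+u^{p(b-a)}\big)L(n)^{h+9}\le C_\varepsilon n^{\beta(a)}L(n)^{h+9}.$$
Theorem 2.2 with $b=0$ bounds $W(S_n^\pi,Z_n)$. Gluing the three couplings and applying Markov's inequality proves (a).

(b) The upper bounds follow from (a) and Theorem 2.2. We prove the lower bounds in a form that will be used again.

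Consider a random design, and let $T$ be a fixed random variable in $[0,1]$ that is not almost surely zero. Let $g_1,\dots,g_k$ be functions with disjoint supports, each having law $(1-k^{-1})\delta_0+k^{-1}\mathcal L(T)$ under $Q$. Put $U_j=S_n(g_j)$ and $U'_j=Z_n(g_j)$. Suppose that, under every coupling,
$$\frac\lambda k\sum_j|U_j-U_j'|\le\|S_n-Z_n\|.\tag{2.3}$$

Let $\ell=n/k$ and $s=\ell^{-1/p}$. Then
$$Ee^{isU_j}=\exp\{\ell E(\hat\mu(sT)-1)+O(1/n)\},\qquad Ee^{isU_j'}=\exp\{\ell E\psi(sT)\}=e^{E\psi(T)}.$$
Since $q<2p$, condition (iv) shows that these two numbers are at a distance $\delta\ge c\,\ell^{1-q/p}$ whenever $\ell\ge\ell_0$, for some integer $\ell_0$.

Put $M=k^{-1}\sum e^{isU_j}$, and define $M'$ in the same way from the $U_j'$. The $U_j'$ are independent, so $\operatorname{Var}M'\le1/k$. Each observation enters at most one $U_j$. By the Efron-Stein inequality and the bound $|1-\hat\mu(t)|\le C|t|^p$,
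$$\operatorname{Var}M\le Cnk^{-2}E\min(1,s^2\xi_1^2)\le C/k .$$
By (2.3), $|M-M'|\le s\|S_n-Z_n\|/\lambda$. Also $\delta/s\ge c\,\ell^b$. Taking expectations, and then using Chebyshev's inequality, we obtain for every coupling
$$E\|S_n-Z_n\|\ge c\lambda\ell^b,\qquad\Pr\{\|S_n-Z_n\|<c\lambda\ell^b\}\le\frac C{k\delta^2}\le\frac{C\ell^{(2q-p)/p}}n.\tag{2.4}$$

Now let $Q$ be uniform on the points of Lemma 1.1(b), and let the $g_j$ be their indicators. Then (2.3) holds with $\lambda=k^{a(\mathcal F)-\eta}$. We make three choices.

- With $\ell=\ell_0$, both exponents are at least $a(\mathcal F)-\eta$.
- With $k$ fixed and $\ell\to\infty$, the exponent in mean is at least $b$.
- If $a(\mathcal F)<b$, take $\ell=\lfloor c_\varepsilon k^{p/(2q-2p)}\rfloor$, which is of order $n^{p/(2q-p)}$. For small $c_\varepsilon$, the probability in (2.4) is less than $1-\varepsilon$. Hence $w_\varepsilon\ge c'_\varepsilon n^{\beta(a(\mathcal F))-\eta}$.

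Letting $\eta\to0$ finishes the proof. ∎

In Theorem 2.4(b) the unfavorable design may vary with $n$. For half-spaces, a single design serves for all $n$.

**COROLLARY 2.5.** Let $\mathcal F$ consist of the half-spaces of $\mathbb R^d$ with rational coefficients, $d\ge2$, and let the $X_i$ be independent and uniform on $[0,1]^d$. Let $\mu$ have tails $c_\pm t^{-p}+O(t^{-p-1})$, with $\int yK_{\mu,\theta}\,dy\ne0$. For $0<\varepsilon<1$ and all large $n$, the following hold, with constants that may depend on $\varepsilon$.

(a) If $p>2d/(d+1)$, then
$$cn^{1-1/p}\le W(S_n,Z_n)\le Cn^{1-1/p},$$
$$cn^\beta\le w_\varepsilon(S_n,Z_n)\le Cn^\beta L(n)^{10},\qquad\beta=\frac{d+p-2}{d(4-p)}.$$

(b) If $p\le2d/(d+1)$, then both $W(S_n,Z_n)$ and $w_\varepsilon(S_n,Z_n)$ lie between $cn^{(d-1)/(2d)}$ and $Cn^{(d-1)/(2d)}L(n)^{10}$.

PROOF. Here $a=(d-1)/(2d)$, $h=1$, $q=2$ and $b=1-1/p$. The upper bounds are those of Theorems 2.2 and 2.4(a).

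For the lower bounds, let $k$ be a $d$-th power and divide the cube into $k$ equal cubes. In the interior of each, place a rescaled copy $g_j$ of a fixed nonzero smooth bump with values in $[0,1]$. Let $g=\sum\pm g_j$, with arbitrary signs. Fourier inversion in polar coordinates gives
$$g(x)=\int_{|e|=1}G_e(\langle e,x\rangle)\,de,\qquad G_e(t)=c_d\int_{\mathbb R}\hat g(re)|r|^{d-1}e^{-irt}\,dr .$$
Since $g(0)=0$, we have $g(x)=\int\int_0^{\langle e,x\rangle}G_e'(t)\,dt\,de$. On the cube, this represents $g$ as a signed mixture of indicators of half-spaces. By the Cauchy-Schwarz inequality and Plancherel's theorem, the total variation of the mixture is at most
$$C\Big(\int|\hat g(z)|^2|z|^{d+1}dz\Big)^{1/2}\le C\big(\|g\|_2\,\|\nabla^{d+1}g\|_2\big)^{1/2}\le Ck^{(d+1)/(2d)}=Ck^{1-a}.$$

So $g$ is an $L_2(Q)$-limit of finite combinations of elements of $\mathcal F$ whose absolute coefficients sum to at most $Ck^{1-a}$. Both $S_n$ and $Z_n$ are continuous in probability on $L_2(Q)$. It follows that
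$$|S_n(g)-Z_n(g)|\le Ck^{1-a}\|S_n-Z_n\|$$
almost surely, for all choices of signs. This is (2.3) with $\lambda=ck^a$.

Now apply (2.4). In case (a), take $k=1$ for $W$, and take $\ell$ comparable to a small multiple of $n^{p/(4-p)}$ for $w_\varepsilon$. In case (b), take $\ell_0\le\ell\le2^d\ell_0$. ∎

**REMARKS.** (a) Dividing by $n^{1/p}$ turns these bounds into rates for $\nu_n^{(p)}$. For symmetric Pareto weights and $a(\mathcal F)<1-1/p$, the uniform mean rate is $n^{1-2/p}$. This is the rate for a single sum. It holds for boxes in every dimension and for every $1<p<2$.

(b) For half-lines and the fixed design $X_i=i$, the norm is the maximum of the absolute partial sums. Theorem 2.2 and Theorem 2.4(a) thus contain random walks as the case $a=0$.

(c) We have not optimized the powers of $L(n)$, and Corollary 2.3 leaves the boundary $b=a(\mathcal F)$ undecided. The results do not cover $p=1$, unbounded classes, or weights that depend on the design. Romo (1991) allows these in the Radon case, without rates.
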